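# Truly subquadratic clustering of logarithmic-length reads: (1+ε)-approximate under edit distance, exact under a fixed alignment band

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** *De novo* picking of operational taxonomic units (OTUs) can require quadratically many alignments. Partitioning frameworks such as SLAD avoid this cost, but their guarantees require large, well-separated clusters. Amplicon reads are also very short relative to their number. We ask whether this alone makes subquadratic clustering possible.

**Results:** Consider any $N$ reads of length at most $c\log_2N$ over a fixed alphabet, where $c$ is an arbitrary constant. For every $\varepsilon>0$, we give a randomized index of near-linear size that finds $(1+\varepsilon)$-approximate nearest neighbors under edit distance in expected time $\tilde O(N^{1-\delta})$, where $\delta=\delta(c,\varepsilon)>0$. It yields $(1+\varepsilon)$-approximate greedy and single-linkage clustering in truly subquadratic time. It also yields a top-level partition that separates no two reads within the clustering threshold. For alignments confined to a band of any fixed width, we obtain the exact clusterings in truly subquadratic time. The exponent savings are very small, so the results are theoretical.

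## 1 Introduction

Most analyses of amplicon data begin by grouping reads whose alignment distance is below a threshold. Greedy methods (Li and Godzik, 2006; Edgar, 2010) compare each read with the centers found so far, and hierarchical methods (Cai and Sun, 2011) repeatedly look for a closest pair. When there are many small OTUs, a faithful implementation of either approach may compare almost all pairs.

Zheng *et al.* (2019) proposed SLAD, which splits the reads by their distances to a few landmarks and then runs an OTU picking method on each part. Their analysis assumes that every split has large clusters and is stable for the $k$-median objective, and it allows some reads to be misplaced. They also noted that hashing for alignment distances was an open problem. Their largest dataset has a feature that the analysis does not use. It contains 2.2 billion reads from a region of about 250 bases, so the read length $L$ is at most about $8\log_2N$.

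For Hamming distance, this regime is understood. Alman and Williams (2015) found exact nearest neighbors for a batch of $N$ strings in time $N^{2-\delta(c)}$ whenever $L\le c\log_2N$. For edit distance, the published methods fall short in one of two ways.

- Some have a cost exponential in the threshold $r$ (Cole *et al.*, 2004; McCauley, 2021). At a fixed identity level, $r$ is proportional to $L$, and their bounds exceed that of exhaustive search once $c$ is large.
- Others lose a large factor in distance. The index of Indyk (2004) loses a factor of at least 3 and has superpolynomial size. The embedding of Ostrovsky and Rabani (2007) loses a factor that grows with $L$, as any embedding into $\ell_1$ must (see OpenAI, 2026a, for the sharp scale).

Even a factor of 3 confuses 97% identity with 91%. Faster approximation of a single alignment (Mao and Rubinstein, 2026; OpenAI, 2026b) saves only powers of $\log N$ here.

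In this paper, we break the quadratic barrier for every constant $c$ and every factor $1+\varepsilon$, with no assumption on cluster structure. We also remove the approximation when alignments are confined to a band of fixed width, a restriction common in OTU picking software. Width zero is the Hamming case. To our knowledge, neither result was known. We do not obtain a worst-case subquadratic algorithm that is exact for unrestricted edit distance.

Several ideas come from earlier work. Sampling one string while reading the other in full is the model of Andoni *et al.* (2010). Subsampling at scales where an optimal alignment is nearly straight is due to Mao and Rubinstein (2026). We prove a version in which the sample is short enough to be a bucket key and a false match has probability $N^{-\delta}$.

The exact algorithm uses the polynomial method (Abboud *et al.*, 2015; Alman and Williams, 2015) and a truncated product in the spirit of Alman (2021). Its structural step is a weighted counterpart of the constant-depth circuits for narrow grids of Barrington *et al.* (1998). That step uses a known property of cycles in Monge matrices (see Gavalec and Plavka, 2003), which we reprove.

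## 2 Methods

### 2.1 Overview

The alphabet has fixed size $\sigma\ge2$, and $c\ge1$ is a constant. All reads and queries have length at most $L=\lfloor c\log_2N\rfloor$, and thresholds $r$ are integers in $[0,L]$. We write $\mathrm{ed}$ for unit-cost edit distance.

We assume that $N$ is large in terms of all constants. The notation $\tilde O$ hides powers of $\log N$. "With high probability" means with probability at least $1-N^{-a}$, for any prescribed constant $a$.

The first method puts reads into about $\sqrt N$ buckets according to their letters at a random set of positions, called a *mask*. These letters suffice to estimate the distance to any query, so one estimate serves a whole bucket. The second method expresses the test "banded distance at most $r$" as a random polynomial with few monomials. Matrix multiplication then applies the test to whole groups of reads.

### 2.2 Masked Score Estimation

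We work with the score
$$G(x,y)=|x|+|y|-\mathrm{ed}(x,y).$$
It is the maximum, over alignments, of twice the number of matches plus the number of substitutions. We write $x[a,b)$ for the letters at positions $a,\dots,b-1$, omitting positions beyond the end of $x$.

The construction has parameters $\eta,k,J$, specified in Section 2.3. Put $B_t=k^{(J+1)t}$.

**Definition 1.** Let $|x|\le\ell=mku$, where $k$ divides $u$. Divide $[0,\ell)$ into $mk$ *pieces* of length $u$, and group them into $m$ *blocks* of $k$ pieces. Put $x_a=x[au,(a+1)u)$. A *straight cut* of $y$ is a sequence $0\le P_0\le\dots\le P_m\le|y|$ of multiples of $u/k$. It determines the points
$$p_{ik+v}=\left\lfloor P_i+\tfrac vk(P_{i+1}-P_i)\right\rfloor\qquad(0\le i<m,\ 0\le v\le k)$$
and the substrings $y_a=y[p_a,p_{a+1})$. Its *value* is $V(P)=\sum_aG(x_a,y_a)$.

**Algorithm 1: the stage-$t$ estimator $\hat G$, for a length $\ell$ divisible by $B_t$.**

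1. If $t=0$, the mask is all of $[0,\ell)$ and $\hat G=G$. Otherwise, continue.
2. Choose $j\in\{1,\dots,J\}$ uniformly, and use pieces of length $u=B_{t-1}k^j$.
3. Pair consecutive pieces and independently choose one piece from each pair.
4. Give each chosen piece $a$ an independent stage-$(t-1)$ estimator $\hat G_a$. The mask is the union of their masks.
5. If $|y|>\ell/\eta$, put $\hat G(x,y)=0$. Otherwise, maximize over straight cuts:
$$\hat G(x,y)=\max_P W(P),\qquad W(P)=2\sum_{a\text{ chosen}}\hat G_a(x_a,y_a).$$

The random choices do not depend on $x$ or $y$. By induction, the mask has $2^{-t}\ell$ positions and $0\le\hat G\le2\ell$. The estimate depends on $x$ only through its *key*, which consists of $|x|$ and the letters at the masked positions.

Given the key, $\hat G(x,y)$ can be computed in time polynomial in $\ell+|y|$. Work upward from stage 0, tabulating the estimate of every chosen piece against every substring of $y$. Each maximum is found by dynamic programming over $(i,P_i)$, since block $i$ depends only on $P_i$ and $P_{i+1}$.

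### 2.3 Parameters

Fix $\varepsilon\in(0,1]$. Let $\theta$ be the largest of $\frac12,\frac14,\dots$ satisfying
$$\theta c\log_2\frac{2e(2\sigma+1)}{\theta}\le\frac12 .$$
Set
$$T=\lceil\log_2(4c\log_2\sigma)\rceil,\qquad \frac1\eta=\left\lceil\frac{27T}{\varepsilon\theta}\right\rceil,\qquad k=\frac{100}{\eta^3},\qquad J=\left(\frac{400k}{\eta^3}\right)^2,\qquad \Delta=9T\eta L .$$
In particular, $\eta\le1/27$ and $3\Delta\le\varepsilon\theta L$.

The index uses stage $T$, with $\ell$ the least multiple of $B_T$ that is at least $L$. Since $\ell\le2L$, the number of keys is at most
$$(L+1)\sigma^{2L/2^T}\le(L+1)\sqrt N. \tag{1}$$

**Algorithm 2: the index and its query $(y,r)$.**

1. Store the reads in a trie. Build $O(\eta^{-1}\log N)$ tables, each of which buckets the reads by their keys for an independent estimator.
2. If $r<\theta L$, enumerate all strings within distance $r$ of $y$ and look them up in the trie.
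3. Otherwise, in every table, open each bucket whose key satisfies $|x|+|y|-\hat G(x,y)\le r+2\Delta$. Compute the exact distance from $y$ to each read in an opened bucket.

### 2.4 Banded Alignment

**Definition 2.** Fix an integer $w\ge0$, and extend $y$ in both directions by a dummy letter. The *banded grid* has vertices $(i,j)$ with $0\le i\le|x|$ and $|j-i|\le w$. Edges from $(i,j)$ to $(i+1,j)$ and to $(i,j+1)$ cost 1. The edge to $(i+1,j+1)$ costs 0 if $x[i]=y[j]$ and 1 otherwise. The *banded distance* $\mathrm{ed}_w(x,y)$ is the least cost of a path from $(0,0)$ to $(|x|,|y|)$. It is infinite if the lengths differ by more than $w$.

Finite banded distances are at most $L$. For rows $i\le i'$, the *transfer matrix* has as its $(z,z')$ entry the least cost of a path from $(i,i+z)$ to $(i',i'+z')$, where $-w\le z,z'\le w$. We call $i'-i$ its height. Consecutive transfer matrices compose by the min-plus product
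$$(A\otimes A')[z,z']=\min_a\big(A[z,a]+A'[a,z']\big).$$

## 3 Theoretical Analysis

Sections 3.1 and 3.2 analyze the estimator, and Sections 3.3 and 3.4 treat banded alignment. We use three properties of $G$, all immediate from its description by alignments.

- **(G1)** $0\le G(x,y)\le2|x|$.
- **(G2)** If $x$ is cut into pieces $x_a$, and the $y_a$ are disjoint substrings of $y$ in the same order, then $\sum_aG(x_a,y_a)\le G(x,y)$. Fix an optimal alignment, and let $\pi(i)$ be the length of the shortest prefix of $y$ containing all letters paired with $x[0,i)$. Equality holds when each piece $x[a,b)$ is assigned $y[\pi(a),\pi(b))$.
- **(G3)** $G(x,y[p',q'))\ge G(x,y[p,q))-2|p-p'|-2|q-q'|$.

### 3.1 Straightening Phase

**Lemma 1.** *Let $t\ge1$, let $B_t$ divide $\ell$, and suppose that $|x|\le\ell$ and $|y|\le\ell/\eta$. For the random scale $j$ of Algorithm 1,*
$$\mathbb E_j\max_PV(P)\ge G(x,y)-\eta\ell .$$

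*Proof.* The *slope* of an interval $[a,b)$ is $(\pi(b)-\pi(a))/(b-a)\ge0$. For $1\le j\le J+1$, divide $[0,\ell)$ into intervals of length $B_{t-1}k^j$. Let $S_j$ be the slope of the interval containing a uniformly random position. Then $\mathbb ES_j\le1/\eta$, and $S_{j+1}$ is the average of $S_j$ over a block of scale $j$.

Fix $j$. Obtain $P_i$ by rounding $\pi(iku)$ down to a multiple of $u/k$. Consider a block with slope $s$ and piece slopes $s_1,\dots,s_k$, and put $D=\frac1k\sum_v|s_v-s|$.

At each piece boundary in this block, $\pi$ is within $kuD$ of its linear interpolation across the block. The two roundings add at most $2u/k$. By (G3), each piece therefore loses at most $4kuD+8u/k$ relative to its term in the equality of (G2). By (G1), it also loses at most $2u$.

Put $\Lambda=8/\eta^2$ and
$$Z_j=(S_{j+1}-S_j)^+\,\mathbf 1\{S_{j+1}\le\Lambda\}.$$
The differences $s-s_v$ have mean zero, so $D$ is twice the mean of their positive parts. Hence
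$$\frac{G(x,y)-V(P)}{\ell}\le\frac8k+2\,\mathbb P\{S_{j+1}>\Lambda\}+8k\,\mathbb EZ_j\le\frac\eta2+8k\,\mathbb EZ_j, \tag{2}$$
where the last step uses Markov's inequality.

It remains to bound $Z_j$ on average over $j$. In a block with $s>0$, expanding the square gives
$$\frac1k\sum_v\frac{(\sqrt s-\sqrt{s_v})^2}{2\sqrt s}=\sqrt s-\frac1k\sum_v\sqrt{s_v}.$$
If $s_v\le s\le\Lambda$, then
$$(s-s_v)^2\le4s(\sqrt s-\sqrt{s_v})^2\le8\Lambda^{3/2}\,\frac{(\sqrt s-\sqrt{s_v})^2}{2\sqrt s}.$$
Blocks with $s=0$ contribute nothing. Averaging over blocks yields
$$\mathbb EZ_j^2\le8\Lambda^{3/2}\left(\mathbb E\sqrt{S_{j+1}}-\mathbb E\sqrt{S_j}\right).$$
The right side telescopes over $j$, and $\mathbb E\sqrt{S_{J+1}}\le\eta^{-1/2}\le\sqrt\Lambda$. By the Cauchy–Schwarz inequality,
$$8k\cdot\frac1J\sum_{j=1}^J\mathbb EZ_j\le8k\sqrt{\frac{8\Lambda^2}{J}}=\frac{64\sqrt8}{400}\,\eta<\frac\eta2 .$$
Averaging (2) over $j$ completes the proof. □

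### 3.2 Sampling Phase

Maximizing over cuts could exploit the sampling noise. Straight cuts prevent this because a block supplies $k/2$ independent samples, while a cut is described by only $O(\log k)$ bits per block.

**Lemma 2.** *For every $x$ with $|x|\le\ell$ and every $y$, the stage-$t$ estimator satisfies*

*(a)* $|\mathbb E\hat G(x,y)-G(x,y)|\le3t\eta(\ell+|y|)$;

*(b)* $\mathbb P\{\hat G(x,y)>G(x,y)+3t\eta(\ell+|y|)\}\le\eta^{\ell/B_t}$.

*Proof.* We use induction on $t$, the case $t=0$ being trivial. If $|y|>\ell/\eta$, then $\hat G=0$ and $G\le2\ell\le2\eta|y|$, so both claims hold.

Otherwise, condition on $j$ and put $\beta=3(t-1)\eta(\ell+|y|)$. Each piece is chosen with probability $1/2$. Summing the inductive bound (a) over the pieces shows that every fixed cut satisfies
$$|\mathbb EW(P)-V(P)|\le\beta. \tag{3}$$
The expectation of a maximum is at least the maximum of the expectations. Averaging over $j$ and applying Lemma 1 therefore gives $\mathbb E\hat G\ge G-\beta-\eta\ell$.

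For the upper bound, fix $j$ again. The sum $W(P)$ has $mk/2$ independent terms, one for each pair of pieces, and each term lies in $[0,4u]$. By (G2), (3) and Hoeffding's inequality,
$$\mathbb P\{W(P)>G+\beta+\eta\ell\}\le\exp\left(-\frac{2\eta^2\ell^2}{(mk/2)(4u)^2}\right)=e^{-25m/\eta}\le k^{-9m}.$$
The last step holds because $25/\eta\ge9\ln(100/\eta^3)$ for $\eta\le1/27$.

A straight cut is a nondecreasing sequence of $m+1$ values from a set of at most $k^2m/\eta+1$ values. The number of cuts is thus at most
$$\binom{k^2m/\eta+m+1}{m+1}\le\big(e(1+k^2/\eta)\big)^{m+1}\le k^{8m}.$$
A union bound gives
$$\mathbb P\{\hat G>G+\beta+\eta\ell\}\le k^{-m}\le\eta^{m}.$$
Since $m\ge\ell/B_t$ for every $j$, this proves (b). Since $m\ge1$ and $\hat G\le2\ell$, it also gives $\mathbb E\hat G\le G+\beta+3\eta\ell$, which completes (a). □

### 3.3 Transfer Matrix Phase

Put $h=2w+1$, and let $\mathcal A$ be the finite set of all transfer matrices of height $h$. Their entries are integers in $[0,2h]$. They satisfy the *Monge inequality*
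$$A[z_1,z_1']+A[z_2,z_2']\le A[z_1,z_2']+A[z_2,z_1']\qquad(z_1\le z_2,\ z_1'\le z_2'). \tag{4}$$
Indeed, the grid is planar, so the two paths on the right share a vertex, where their tails can be exchanged.

Min-plus products preserve (4). To see this, let $a$ and $a'$ be optimal middle indices for the two entries on the right. Apply (4) to the second factor if $a\le a'$, and to the first factor otherwise.

Two matrices belong to the same *class* if they differ by a constant added to every entry. The class of a product depends only on the classes of its factors.

**Lemma 3.** *The classes of products of matrices in $\mathcal A$ form a finite aperiodic semigroup. That is, for every such product $A$, the min-plus powers $A^{n+1}$ and $A^n$ have the same class for all large $n$.*

*Proof.* Changing the two outer indices of a product affects only the first and last terms of each sum being minimized. Any two entries of a product therefore differ by at most $4h$, so there are finitely many classes.

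Subtract a constant from $A$ so that its least diagonal entry is 0, and let $K$ be its largest absolute entry. View $A$ as a complete weighted digraph with loops. Call a vertex $v$ *free* if $A[v,v]=0$.

We claim that a closed walk weighs at least the sum of the loops at its vertices, counted with multiplicity. This is clear for length one. In a longer walk, take an occurrence of the largest vertex $v$, with predecessor $a$ and successor $a'$. By (4),
$$A[a,v]+A[v,a']\ge A[a,a']+A[v,v].$$
Removing this occurrence proves the claim by induction.

Now close any walk of length $n$ with one extra edge. The claim shows that the original walk weighs at least $-K$, and at least $n+1-K$ if it has no free vertex. On the other hand, waiting at a free vertex shows that every entry of $A^n$ is at most $2K$ for $n\ge2$.

Hence, for $n>3K+1$, every optimal walk visits a free vertex and can be lengthened at no cost. From then on, the entries of $A^n$ are nonincreasing integers bounded below by $-K$. They are eventually constant. □

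We use three published results. A random polynomial *computes a function with error $\rho$* if, on each fixed input, it is wrong with probability at most $\rho$.

- **(F1)** In a fixed finite aperiodic semigroup, the product of $n$ elements is computed by constant-depth, polynomial-size circuits of unbounded fan-in AND, OR and NOT gates (Chandra *et al.*, 1985).
- **(F2)** Each output of such a circuit is computed with error $n^{-2}$ by a random polynomial over $\mathbb F_2$ of degree $(\log n)^{O(1)}$ (Razborov, 1987).
- **(F3)** Every symmetric Boolean function of $n$ bits is computed with error $\rho$ by a random polynomial over $\mathbb F_2$ of degree $O(\sqrt{n\log(1/\rho)})$ (Alman and Williams, 2015).

Encode each letter, including the dummy, by $\lceil\log_2(\sigma+1)\rceil$ bits, and put $\kappa=3\lceil\log_2(\sigma+1)\rceil$. A transfer matrix of height at most $b$, where $b\ge h$, depends on at most $\kappa b$ bits. All polynomials below are over $\mathbb F_2$ and are reduced to multilinear form.

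**Lemma 4.** *For every $\gamma>0$ there are a multiple $b$ of $h$ and a random family of polynomials $(Q_A)$, indexed by the possible transfer matrices of height $b$, such that:*

*(a) each $Q_A$ has degree at most $\gamma b$;*

*(b) on every input with transfer matrix $M$, with probability at least $1-\gamma$, we have $Q_A=\mathbf 1\{M=A\}$ for all $A$ simultaneously.*

*Proof.* Let $b=nh$, and write $M=A_1\otimes\dots\otimes A_n$ with $A_i\in\mathcal A$. Each $A_i$ depends on a constant number of input bits. Put $C_i=A_1\otimes\dots\otimes A_i$ and
$$\lambda_1=C_1[0,0],\qquad\lambda_i=C_i[0,0]-C_{i-1}[0,0]\quad(i>1).$$
The integer $\lambda_i$ is determined by $A_i$ and the class of $C_{i-1}$. Thus $|\lambda_i|\le K'$ for a constant $K'$. Write each $\lambda_i+K'$ in unary, using $2K'$ bits.

By Lemma 3 and (F1), these $2K'n$ bits have constant-depth, polynomial-size circuits. So do the indicators of the possible classes of $C_n$.

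The matrix $M$ is determined by its class and by $M[0,0]=\sum_i\lambda_i$. Hence $\mathbf 1\{M=A\}$ is the product of a class indicator and a symmetric function of the unary bits. Over all $A$, only $O(n)$ circuits and $O(n)$ symmetric functions occur.

Replace each of them by an independent random polynomial with error $n^{-2}$, using (F2) and (F3). All replacements are correct with probability $1-O(1/n)$. The composed degree is $\sqrt n(\log n)^{O(1)}$. A sufficiently large $n$ gives both claims. □

The number $b$ is a constant. Leaving some slack in the error, we may take the distribution to be uniform on a fixed finite list, so it can be sampled in constant time.

### 3.4 Gluing Phase

A long alignment consists of many strips of height $b$, and Lemma 4 will fail on some of them. The next construction corrects these failures without locating them. Fix $\gamma\in(0,1/20]$ so small that $(e/(8\gamma))^{8\gamma\kappa c}\le2^{0.1}$, and take $b$ from Lemma 4.

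**Lemma 5.** *Fix $r$ and the lengths of $x$ and $y$. In time $\tilde O(N^{0.1})$ one can sample a polynomial with at most $N^{0.1}$ monomials that computes $\mathbf 1\{\mathrm{ed}_w(x,y)\le r\}$ with error $N^{-3\gamma/b}$.*

*Proof.* We may assume that the lengths differ by at most $w$. Divide the grid into $m=\lfloor|x|/b\rfloor$ strips of height $b$ and one final strip of smaller height.

Let $I_{i,A}$ be the exact polynomial indicating that strip $i$ has transfer matrix $A$. For each $i\le m$, draw an independent family $(Q_{i,A})$ from Lemma 4, and put $E_{i,A}=I_{i,A}-Q_{i,A}$. Both $I_{i,A}$ and $E_{i,A}$ have degree at most $\kappa b$. The desired indicator is
$$\sum_{A_1,\dots,A_{m+1}}I_{m+1,A_{m+1}}\prod_{i=1}^m\big(Q_{i,A_i}+E_{i,A_i}\big), \tag{5}$$
where the sum is over sequences whose min-plus product has $(0,|y|-|x|)$ entry at most $r$.

Expand the products, and keep only the terms with at most $\tau=\lfloor6\gamma L/b\rfloor$ factors of type $E$.

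*Error.* Fix an input. Call strip $i$ *bad* if some $E_{i,A}$ is nonzero on it. If at most $\tau$ strips are bad, every discarded term contains a zero factor, and the result is exact. The strips are bad independently, each with probability at most $\gamma$. Since $m\le L/b$, the error is at most
$$\binom m{\tau+1}\gamma^{\tau+1}\le(e/6)^{\tau+1}\le2^{-6\gamma L/b}\le N^{-3\gamma/b}.$$

*Size.* For large $N$, the degree is at most $\gamma L+\kappa b(\tau+1)\le8\gamma\kappa L$. There are at most $\kappa L$ variables. The number of multilinear monomials of at most this degree is bounded by
$$\big(e/(8\gamma)\big)^{8\gamma\kappa L}\le N^{0.1}.$$

*Construction.* Process the strips in order. Keep one partial sum of (5) for each combination of the number of $E$ factors used and row 0 of the current matrix product. That row has $2w+1$ entries, each $O(L)$, so there are $L^{O(1)}$ combinations. Every partial sum obeys the degree bound above, and each update multiplies it by a polynomial of constant size. □

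### 3.5 Main Theoretical Results

**Theorem 1.** *Fix the alphabet, $c\ge1$ and $\varepsilon\in(0,1]$. There is $\delta\ge\exp(-(2c/\varepsilon)^{O(1)})$ for which the following holds. Any set of at most $N$ reads of length at most $c\log_2N$ can be indexed in time and space $\tilde O(N)$. For any query $y$ obeying the same length bound and chosen independently of the masks, each of the following tasks is solved with high probability.*

*(a) Given $r$, return a read within edit distance $(1+\varepsilon)r$, or correctly report that none is within $r$. The expected time is $\tilde O(N^{1-\delta})$.*

*(b) Return a $(1+\varepsilon)$-approximate nearest neighbor, in the same expected time.*

*(c) Given $r$, list exactly the reads within distance $r$. The expected time is $\tilde O(N^{1-\delta}+H)$, where $H$ is the number of reads within $(1+\varepsilon)r$.*

*Proof.* Use Algorithm 2, and put $\delta=1/B_T$. The stated bound on $\delta$ follows from Section 2.3.

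Suppose first that $r<\theta L$. A string within distance $r$ of $y$ is described by a sequence of $2L$ copy, delete, substitute and insert operations, padded with dummy copies. At most $r$ of these operations are not copies. The number of such sequences is at most
$$\sum_{i\le r}\binom{2L}i(2\sigma+1)^i\le\left(\frac{2e(2\sigma+1)}\theta\right)^{\theta L}\le\sqrt N .$$
Enumeration therefore solves (a) and (c).

Now let $r\ge\theta L$. Consider one table and one read $x$, and note that $3T\eta(\ell+|y|)\le\Delta$.

If $\mathrm{ed}(x,y)\le r$, the bucket of $x$ is opened whenever $\hat G\ge G-2\Delta$. Let $q$ be the probability of this inequality. If $G\le2\Delta$, then $q=1$. Otherwise, Lemma 2(a) gives
$$G-\Delta\le\mathbb E\hat G\le G-2\Delta+2\ell q,$$
so $q\ge\Delta/(2\ell)\ge\eta$. With $O(\eta^{-1}\log N)$ tables, every read within distance $r$ is therefore in an opened bucket with high probability.

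If $\mathrm{ed}(x,y)>(1+\varepsilon)r\ge r+3\Delta$, opening the bucket of $x$ requires $\hat G>G+\Delta$. By Lemma 2(b), this has probability at most $\eta^{L/B_T}\le N^{-\delta}$. Over all tables, the expected number of such reads examined is $\tilde O(N^{1-\delta})$.

By (1), testing all keys takes time $\tilde O(\sqrt N)$. This proves (c). For (a), stop at the first read within distance $(1+\varepsilon)r$. For (b), run (a) with $r=0,1,\dots,L$ until it returns a read. □

**Theorem 2.** *Fix the alphabet, $c\ge1$ and $w\ge0$. There is $\delta>0$ for which the following holds. Let $X$ and $Y$ be lists of at most $N$ reads of length at most $c\log_2N$, and let $r$ be a threshold. In time $\tilde O(N^{2-\delta})$, with high probability, one can find for every $y\in Y$ the first $x\in X$ with $\mathrm{ed}_w(x,y)\le r$, or report that there is none.*

*Proof.* Treat the $(L+1)^2$ combinations of lengths separately, and keep the earliest answer for each $y$. Divide $X$ into consecutive groups of at most $g=\lceil N^{\gamma/b}\rceil$ reads, using at most $\lceil N/g\rceil$ groups.

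Draw a polynomial $F$ from Lemma 5 and independent uniform bits $\xi_x$. For each group $\Gamma$ and each $y$, consider
$$\sum_{x\in\Gamma}\xi_xF(x,y)\in\mathbb F_2. \tag{6}$$
With probability at least $1-gN^{-3\gamma/b}\ge0.9$, the polynomial is correct on every pair in this sum. Hence (6) equals 1 with probability at least $0.45$ if $\Gamma$ contains a read within distance $r$ of $y$, and at most $0.1$ otherwise. After $O(\log N)$ independent repetitions, the two cases are distinguished for all $(\Gamma,y)$ with high probability.

Each monomial of $F$ is a function of $x$ times a function of $y$. The sums (6) are thus the entries of the product of a $\lceil N/g\rceil\times N^{0.1}$ matrix and an $N^{0.1}\times N$ matrix. Both can be formed in time $\tilde O(N^{1.1})$.

Coppersmith (1982) showed that an $n\times n^{0.17}$ matrix can be multiplied by an $n^{0.17}\times n$ matrix in time $n^{2+o(1)}$. We need $g$ such products with $n=\lceil N/g\rceil\ge N^{0.9}$, for a total time of $N^{2-\gamma/b+o(1)}$.

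Finally, scan the first positive group for each $y$, in total time $\tilde O(Ng)$. The theorem follows with $\delta=\gamma/(2b)$. □

## 4 Results

### 4.1 Application to OTU Picking

*Greedy clustering* at threshold $r$ processes the reads in a given order. Each read joins the earliest center within distance $r$, or becomes a center if there is none. The *single-linkage height* of two reads is the least $r$ for which a chain of reads joins them in steps of distance at most $r$.

**Theorem 3.** *Fix the alphabet and $c\ge1$. Either let $d=\mathrm{ed}$ and fix $\varepsilon\in(0,1]$, or let $d=\mathrm{ed}_w$ for a fixed $w$ and put $\varepsilon=0$. There is $\delta>0$ such that, for any $N$ reads of length at most $c\log_2N$, each of the following is computed with high probability in expected time $\tilde O(N^{2-\delta})$.*

*(a) A partition that separates no two reads at distance at most $r$, in which each part is connected by steps of distance at most $(1+\varepsilon)r$.*

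*(b) A hierarchy in which every two reads merge at a height between 1 and $1+\varepsilon$ times their single-linkage height.*

*(c) A set of centers at mutual distances greater than $r$, with every read assigned to a center within $(1+\varepsilon)r$. For $d=\mathrm{ed}_w$, this is exactly the greedy clustering in any prescribed order.*

*Proof.* A *call* on lists $(X,Y)$ returns, for each $y\in Y$, a read of $X$ within $(1+\varepsilon)r$ or a report that none is within $r$. By Theorem 1(a) or Theorem 2, a call is truly subquadratic. Every call uses fresh randomness, and all calls are correct with high probability.

(a) Begin with singleton parts, all active. In each round, number the active parts. For each bit position, divide the active reads into two lists according to that bit of their part number, and make a call in each direction.

Two different parts differ in some bit. Hence every active part within distance $r$ of another active part is incident to a returned pair. Retire the parts incident to no returned pair, and merge the others along the returned pairs.

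A retired part has no read within distance $r$ of a read outside it. The number of active parts at least halves in every round, so $O(\log^2N)$ calls suffice.

(b) Run (a) for $r=0,\dots,L$. Form the graph of all $\tilde O(N)$ returned pairs, weighted by their distances, and output its single-linkage hierarchy. Restricting to a subgraph cannot lower a height. Two reads of true height $r$ share a part in the run for $r$, so their output height is at most $(1+\varepsilon)r$.

(c) Process the reads in batches of $n=\lceil\sqrt N\rceil$. For each batch, divide the existing centers, in order, into lists of at most $n$, and make one call per list. Assign each read using the first list that returns a center for it. Then process the unassigned reads in order, comparing each directly with the centers created in the same batch.

There are $O(N)$ calls, each on $n$ reads of length at most $2c\log_2n$. Each takes expected time $\tilde O(n^{2-\delta'})$ for a constant $\delta'>0$. The total time is $\tilde O(N^{2-\delta'/2}+N^{3/2})$. A read becomes a center only if no earlier center is within $r$. In the banded case, Theorem 2 returns the earliest eligible center, so the sequential rule is reproduced exactly. □

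Part (a) can serve as the top-level partition in a framework like SLAD, with no loss of accuracy.

**Corollary 1.** *Take the partition of Theorem 3(a). Run greedy clustering at threshold $r$, or single, complete or average linkage up to height $r$, separately on each part. Use the inherited read order, and break ties by a fixed order on pairs of clusters. The combined output equals the output of the same method on the whole dataset.*

*Proof.* All distances between parts exceed $r$. A greedy decision therefore depends only on earlier centers in the same part. Likewise, each linkage distance between clusters in different parts exceeds $r$. Every merge up to height $r$ thus joins the best available pair within one part, and the merges in that part occur as they would in isolation. □

### 4.2 Scope of the Bounds

The saving $\delta$ cannot be expected to be an absolute constant. Assume the randomized Strong Exponential Time Hypothesis. Rubinstein (2018) showed that, for every $\delta>0$, there are $c$ and $\varepsilon>0$ for which a $(1+\varepsilon)$-approximate Hamming closest pair between two lists of $N$ strings of length $c\log_2N$ cannot be found in time $O(N^{2-\delta})$. This applies to Theorem 2 with $w=0$. It applies to Theorem 1 through the constant-rate isometric embedding of Hamming distance into edit distance (Bhattacharya *et al.*, 2025).

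Our values of $\delta$ are far too small to predict a speed-up on present datasets, and we report no experiments. Corollary 1 does not bound the sizes of the parts, so it does not make average or complete linkage subquadratic in the worst case.

## 5 Conclusion

For reads of length $O(\log N)$ over a fixed alphabet, truly subquadratic OTU picking requires no assumption about the clusters. Greedy clustering, single linkage and lossless top-level partitioning can be carried out to within any fixed factor $1+\varepsilon$ under edit distance, and exactly under any fixed band. The main remaining question is whether exactness is possible without a band.

## References

Abboud,A., Williams,R. and Yu,H. (2015) More applications of the polynomial method to algorithm design. *Proc. SODA*.

Alman,J. (2021) Kronecker products, low-depth circuits, and matrix rigidity. *Proc. STOC*.

Alman,J. and Williams,R. (2015) Probabilistic polynomials and Hamming nearest neighbors. *Proc. FOCS*.

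Andoni,A., Krauthgamer,R. and Onak,K. (2010) Polylogarithmic approximation for edit distance and the asymmetric query complexity. *Proc. FOCS*.

Barrington,D.A.M., Lu,C.-J., Miltersen,P.B. and Skyum,S. (1998) Searching constant width mazes captures the AC⁰ hierarchy. *Proc. STACS*.

Bhattacharya,S. *et al.* (2025) Constant rate isometric embeddings of Hamming metric into edit metric. arXiv:2504.03605.

Cai,Y. and Sun,Y. (2011) ESPRIT-Tree: hierarchical clustering analysis of millions of 16S rRNA pyrosequences in quasilinear computational time. *Nucleic Acids Res.*, **39**, e95.

Chandra,A.K., Fortune,S. and Lipton,R. (1985) Unbounded fan-in circuits and associative functions. *J. Comput. Syst. Sci.*, **30**, 222–234.

Cole,R., Gottlieb,L.-A. and Lewenstein,M. (2004) Dictionary matching and indexing with errors and don't cares. *Proc. STOC*.

Coppersmith,D. (1982) Rapid multiplication of rectangular matrices. *SIAM J. Comput.*, **11**, 467–471.

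Edgar,R.C. (2010) Search and clustering orders of magnitude faster than BLAST. *Bioinformatics*, **26**, 2460–2461.

Gavalec,M. and Plavka,J. (2003) An O(n²) algorithm for maximum cycle mean of Monge matrices in max-algebra. *Discrete Appl. Math.*, **127**, 651–656.

Indyk,P. (2004) Approximate nearest neighbor under edit distance via product metrics. *Proc. SODA*.

Li,W. and Godzik,A. (2006) Cd-hit: a fast program for clustering and comparing large sets of protein or nucleotide sequences. *Bioinformatics*, **22**, 1658–1659.

Mao,X. and Rubinstein,A. (2026) Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time. arXiv:2603.29702.

McCauley,S. (2021) Approximate similarity search under edit distance using locality-sensitive hashing. *Proc. ICDT*; arXiv:1907.01600.

OpenAI (2026a) Edit distance in ℓ₁: matching bounds up to constants in the exponent. Preprint, github.com/openai/math.

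OpenAI (2026b) An almost-linear approximation scheme for edit distance. Preprint, github.com/openai/math.

Ostrovsky,R. and Rabani,Y. (2007) Low distortion embeddings for edit distance. *J. ACM*, **54**, 23.

Razborov,A.A. (1987) Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Math. Notes*, **41**, 333–338.

Rubinstein,A. (2018) Hardness of approximate nearest neighbor search. *Proc. STOC*.

Zheng,W. *et al.* (2019) A parallel computational framework for ultra-large-scale sequence clustering analysis. *Bioinformatics*, **35**, 380–388.
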